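# Robust Coreset Selection with Nonconvex Losses Is $\Sigma_3^p$-Complete Below the Uniform Sampling Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coreset selection for adversarial training over a network was recently posed as a trilevel problem and analyzed in terms of stationarity. This work determines how far such a guarantee can be strengthened toward the quality of the coreset, for bounded, Lipschitz, nonconvex losses with $d$ parameters. Uniform sampling reaches excess robust loss $\varepsilon$ with $O(d/\varepsilon^2)$ samples and no communication. We prove that, for every fixed small $\varepsilon$, this size is a worst-case threshold up to an absolute constant $\kappa$. For efficiently computable losses and every fixed $\eta\in(0,1)$, it is $\Sigma_3^p$-complete to distinguish instances with a perfect coreset of size $d^\eta$ from instances on which every weighted coreset of size $\kappa d/\varepsilon^2$ fails. Without the adversary, the same problem is $\Sigma_2^p$-complete. Hence robust selection does not reduce to finite-precision non-robust selection unless the polynomial hierarchy collapses. When the losses are arbitrary functions in the class, two workers need $2^{\Omega(d)}$ bits to cross the threshold, even if one sample each would suffice. For strongly convex losses, in contrast, recognizing perfect robust coresets does reduce to the non-robust problem.

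## I. Introduction

Edge devices collect more data than they can store or train on, and adversarial training multiplies the cost of every retained sample. Coreset selection responds by keeping a small weighted subset on which training gives nearly the same model. It is commonly written as a bilevel problem [2], [3]. Jiao et al. [1] add an adversary as a third level and distribute the data over workers. For their method, F²CTO, they derive bounds on the iterations and communication needed to reach a stationary point of a penalty function.

A stationary point need not be a good coreset. Moreover, any selection method competes with uniform sampling, which needs no optimization and is a strong baseline in practice [5]. The first question is therefore: *If a very small robust coreset exists, can an efficient method be guaranteed to find one that is substantially smaller than a uniform sample?*

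The second question concerns the added level. It is asserted in [1] that robust selection cannot be reduced to non-robust selection unless the polynomial hierarchy collapses. The support given is the complexity of general multilevel linear programs. Such results do not transfer to a special case, and this case is very special: the lower two levels are zero-sum, and the weights enter linearly. We ask: *Does the adversary really raise the complexity of coreset selection?*

We answer both questions in the worst case over bounded Lipschitz losses, with equal training and evaluation radii. The contributions are as follows.

**1.** For nonconvex losses and fixed small $\varepsilon$, we locate the threshold $\Theta(d/\varepsilon^2)$ up to absolute constants. Above it, uniform sampling succeeds. Below it, selection is $\Sigma_3^p$-complete with an adversary and $\Sigma_2^p$-complete without one, even if a perfect coreset of size $d^\eta$ is promised. This proves the assertion of [1] for nonconvex losses at finite precision.

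**2.** We prove an unconditional lower bound at the same threshold. With arbitrary private losses in the class, every two-worker protocol needs $2^{\Omega(d)}$ bits. The polynomial communication bound of [1] therefore cannot be extended from stationarity to coreset quality on this class.

**3.** We show that counting levels is not a valid argument by itself. For strongly convex losses, recognizing perfect robust coresets Turing-reduces to the non-robust problem.

## II. Related Work

### A. Coreset Selection

Bilevel selection was introduced in [2], and the smoothed top-$K$ regularizer used in [1] comes from [3]. Selection for adversarial training is studied in [4]. Hanneke et al. [6] study how few samples can suffice for mean estimation and linear models, without regard to computation. On the hardness side, sparse least squares is NP-hard [7], and differentially private clustering coresets are hard under cryptographic assumptions [8]. We know of no earlier result that places coreset selection at the second or third level of the hierarchy, or that proves hardness up to the size of a uniform sample.

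### B. Trilevel Optimization and the Polynomial Hierarchy

Multilevel linear programs become harder with each level [9], and many multistage combinatorial problems are complete for the corresponding classes [10]. Robust training of ReLU classifiers, which corresponds to the lower two levels here, is $\Sigma_2^p$-hard [11].

The closest technique is due to Umans [12], who used dispersers to show that problems such as succinct set cover are $\Sigma_2^p$-hard to approximate within polynomial factors. The factors were improved in [13]. Mossel and Umans [14] proved that the VC dimension of a succinct set system is $\Sigma_3^p$-hard to approximate within any factor below 2.

We take from [12] the idea that a large solution decodes to a short list of witnesses, each of which can then be refuted. Our list decoder uses the Parvaresh–Vardy argument [15], [16], followed by an expander step as in [17]. The new step is to combine it with a low-entropy family of sign vectors. This handles arbitrary real weights and reaches the sampling bound, including its factor $\varepsilon^{-2}$, with no logarithmic loss. Table I summarizes the comparison.

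**Table I. Comparison with related hardness results.**

| Problem | Hardness | Gap |
|---|---|---|
| Robust training [11] | $\Sigma_2^p$ | exact decision |
| Succinct set cover [12], [13] | $\Sigma_2^p$ | polynomial factor |
| Succinct VC dimension [14] | $\Sigma_3^p$ | any factor below 2 |
| **Bilevel selection (this work)** | $\Sigma_2^p$ | $d^\eta$ versus $\kappa d/\varepsilon^2$ |
| **Trilevel selection (this work)** | $\Sigma_3^p$ | $d^\eta$ versus $\kappa d/\varepsilon^2$ |

## III. Distributed Robust Coreset Selection

### A. Problem Setup

There are $N$ workers with $M$ samples each. The model $w$ lies in the Euclidean unit ball $W\subset\mathbb R^d$. Perturbations satisfy $\|p\|_\infty\le c$ in both training and evaluation. The two radii are also equal in all experiments of [1]. The case $c=0$ is non-robust selection.

Let $\ell_{i,k}(w,p)$ be the loss of sample $k$ of worker $i$ under perturbation $p$. Worker $i$ chooses weights $\alpha_i$ in the probability simplex, which is how we read the convex weight constraint of [1]. Define

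$$
\bar\ell_{i,k}(w)=\max_{\|p\|_\infty\le c}\ell_{i,k}(w,p),\qquad
R_\alpha(w)=\frac1N\sum_{i,k}\alpha_{i,k}\,\bar\ell_{i,k}(w).
$$

We write $u$ for the uniform weights and $R=R_u$ for the full-data robust loss. The *size* of $\alpha$ is its total number of nonzero entries, and $\bar\alpha=\frac1N\sum_i\alpha_i$.

### B. Overall Trilevel Problem

The goal is to find $\alpha$ of small size whose trained model has small $R$. In [1] the size constraint is replaced by a regularizer. In our notation their problem is

$$
\min_{\alpha,\ w\in\arg\min R_\alpha}\quad M\,R(w)-\frac{\lambda}{N}\sum_i\mathbb E\,\mathrm{top}_K(\alpha_i+z_i), \tag{1}
$$

where $\mathrm{top}_K$ sums the $K$ largest entries and $z_i\sim\mathcal N(0,\delta^2I)$. We treat both the size constraint and (1).

***Challenges in reaching the threshold.*** A bad model must defeat any coreset of $\Theta(d/\varepsilon^2)$ samples. However, a loss with constant Lipschitz modulus can read only $O(d)$ bits from $w$ at constant accuracy, so the model cannot list those samples. The same $O(d)$ bits must also refute every witness that so large a coreset might contain.

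### C. Overview of the Hard Instance

We encode a sentence $\exists a\,\forall b\,\exists e\ \Phi(a,b,e)$, with one quantifier at each level.

**① First level.** Each string $a$ is encoded by weights $\alpha^a$ of small size.

**② Second level.** A *good* model has loss $1/2$ on every sample. A *bad* model is worse on average, but it tilts its losses by a sign vector $h$. A suitable tilt wins on any sparse weighting. Each tilt can win against only a short list of encodings $\alpha^a$, and the model must supply a string $b$ for every $a$ on that list.

**③ Third level.** The adversary looks for $e$ with $\Phi(a,b,e)=1$ for a listed pair $(a,b)$. If it finds one, the bad model has loss 1.

## IV. Theoretical Analyses

Fix an integer $C_0$ and a rational $\rho\in(0,1)$ with the following property. For every $d\ge C_0$ there is a binary code of length $d$ and dimension $\lfloor d/C_0\rfloor$ that can be encoded, and decoded from $\rho^2d$ errors, in polynomial time. Padded Justesen codes [20] qualify. Set

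$$
G=8/\rho^2,\qquad \kappa=2^{-14}/C_0 .
$$

These constants are absolute. Except in Theorems 1 and 4, $\varepsilon\in(0,1/128]$ is a fixed rational and $\tau=32\varepsilon$.

**Definition 1. (Coreset quality)** The weights $\alpha$ form an *$\varepsilon$-coreset* if every minimizer $w$ of $R_\alpha$ satisfies $R(w)\le\min R+\varepsilon$. A $0$-coreset is *perfect*. The weights are *useless* if every $w$ with $R_\alpha(w)\le\min R_\alpha+\varepsilon$ satisfies $R(w)>\min R+\varepsilon$.

Useless weights fail under every tie-breaking rule, and also under inexact training.

**Definition 2. (Gap problem)** For $\eta\in(0,1)$, the problem $\mathrm{GAP}_{\varepsilon,\eta}$ takes an instance with $d^\eta\le\kappa d/\varepsilon^2$ and asks which of the following holds.

- YES: there is a perfect coreset of size at most $d^\eta$.
- NO: all weights of size at most $\kappa d/\varepsilon^2$ are useless.

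As usual, a promise problem belongs to a class if some language in that class separates its two cases.

**Assumption 1. (Regular losses)** The losses are continuous, take values in $[0,1]$, and are $G$-Lipschitz in $w$.

**Assumption 2. (Efficient evaluation)** The losses are given by a program that evaluates them at rational points, to any requested number of bits, within a fixed polynomial time bound. The dimensions, $N$ and $M$ are given in unary. A Lipschitz constant in $p$ is given in binary.

For $h\in\{\pm1\}^M$, let $\bar h$ be the mean of its entries.

**Lemma 1. (Low-Entropy Tilts)** There is a power of two $M_0$, depending only on $\varepsilon$, such that the following holds for every multiple $M$ of $M_0$. There is a family $\mathcal H\subset\{\pm1\}^M$, indexed in polynomial time by strings of at most $7\tau^2M$ bits, with

$$
\max_{h\in\mathcal H}\langle z,h\rangle\ge\tau\|z\|_1\qquad\text{for all }z\in\mathbb R^M .
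$$

This type of property of random sign vectors is known [19]. We include a short proof.

**Lemma 2. (List-Decodable Weights)** Fix an integer $r\ge1$. Let $n$ be a sufficiently large power of two and let $M=n^{r^2+2}$. There are two maps, computable in time polynomial in $n$, with the following properties. The first sends $a\in\{0,1\}^n$ to the uniform distribution $\alpha^a$ on a multiset of at most $n^{3r+5}$ elements of $[M]$. The second sends $h\in\{\pm1\}^M$ to a list $\Lambda(h)\subset\{0,1\}^n$ of at most $n^{r^2}$ strings, and

$$
a\notin\Lambda(h)\quad\Longrightarrow\quad\langle\alpha^a,h\rangle\ge\bar h-8\varepsilon .
$$

**Lemma 3. (Smooth Realization)** Let $1\le s\le d/C_0$. Let $v_{i,k}(\sigma,e)\in[0,1]$ be a table indexed by $\sigma\in\{0,1\}^s$ and $e\in\{0,1\}^n$, independent of $e$ if $c=0$. Put $\bar v_{i,k}(\sigma)=\max_e v_{i,k}(\sigma,e)$. There are losses satisfying Assumption 1, with $G$-Lipschitz gradients in $w$, such that

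$$
\bar\ell_{i,k}(w)=1-\sum_\sigma\psi_\sigma(w)\bigl(1-\bar v_{i,k}(\sigma)\bigr). \tag{2}
$$

The functions $\psi_\sigma:W\to[0,1]$ have disjoint supports, called *cells*, and each attains the value 1. If the table is computable in polynomial time, Assumption 2 holds.

The first theorem is the classical baseline.

**Theorem 1. (Uniform Sampling)** Under Assumption 1, there is an absolute constant $C$ such that the following holds for every $\varepsilon>0$. If each worker draws $\lceil Cd/(N\varepsilon^2)\rceil$ samples uniformly with replacement, the empirical weights form an $\varepsilon$-coreset with probability at least $0.9$.

**Theorem 2. (Computational Complexity)** Fix $\eta\in(0,1)$, $N\ge1$ and a rational radius $c\ge0$. Under Assumptions 1 and 2, $\mathrm{GAP}_{\varepsilon,\eta}$ is $\Sigma_3^p$-complete if $c>0$ and $\Sigma_2^p$-complete if $c=0$. Hardness holds under deterministic many-one reductions.

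**Corollary 1. (No Downward Reduction)** In the setting of Theorem 2, let $c>0$. Unless the polynomial hierarchy collapses, no deterministic polynomial-time algorithm with a $\Sigma_2^p$ oracle can do any of the following:

(a) solve $\mathrm{GAP}_{\varepsilon,\eta}$;

(b) output an $\varepsilon$-coreset of size at most $\kappa d/\varepsilon^2$ whenever a perfect coreset of size at most $d^\eta$ exists;

(c) approximate the optimal value of (1) within $\varepsilon M/3$, when $K,\lambda,\delta$ are part of the input.

The same holds for $c=0$ with an NP oracle in place of the $\Sigma_2^p$ oracle.

At finite precision, a $\Sigma_2^p$ oracle computes optimal attacks ($\exists p$), globally optimal robust models ($\exists w\,\forall p$) and optimal non-robust coresets ($\exists\alpha,w\,\forall w'$). These three subroutines together are therefore not enough to cross the threshold.

**Theorem 3. (Communication Complexity)** Let $N=2$, let $c\ge0$, and let $d$ be sufficiently large in terms of $\varepsilon$. Each worker knows only its own losses, which are arbitrary functions satisfying Assumption 1. Local computation and shared randomness are unlimited. Suppose that, whenever one sample per worker forms a perfect coreset, a protocol outputs an $\varepsilon$-coreset of size at most $\kappa d/\varepsilon^2$ with probability at least $2/3$. Then the protocol communicates $2^{\Omega(d)}$ bits in the worst case, with an absolute constant in the exponent.

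In particular, a method that sends $O(d)$ bits per iteration, as F²CTO does, needs exponentially many iterations to give this guarantee.

**Theorem 4. (Strongly Convex Losses)** Under Assumptions 1 and 2, suppose that each $\ell_{i,k}(\cdot,p)$ is $\mu$-strongly convex. Let $N$, the per-worker size budgets and the rationals $\mu,\varepsilon>0$ be part of the input. Consider distinguishing "a perfect coreset meets the budgets" from "no $\varepsilon$-coreset meets the budgets". This problem is in $\mathrm P^{\mathrm{NP}}$ for every rational $c\ge0$, and it is NP-hard for $c=0$. Hence its robust version Turing-reduces to its non-robust version.

**Remark 1. (Smooth value functions)** Our hard instances have smooth robust losses, but their value function $V(\alpha)=\min_wR_\alpha(w)$ is piecewise linear. They thus lie outside the smoothness assumption of [1] and do not contradict its stationarity theorem.

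Some such feature is unavoidable. Suppose $V$ is $L$-smooth in the norm $\|\alpha\|^2=\frac1N\sum_i\|\alpha_i\|_2^2$. By Danskin's theorem, the best minimizer $w_\alpha$ of $R_\alpha$ satisfies

$$
R(w_\alpha)=V(\alpha)+V'(\alpha;u-\alpha)\le V(u)+\tfrac L2\|\alpha-u\|^2 .
$$

With $K$ uniform draws per worker, $\mathbb E\|\alpha-u\|^2\le1/K$. Under favorable tie-breaking, sampling then has expected excess loss at most $L/(2K)$ in every dimension.

## V. Conclusion

For bounded Lipschitz nonconvex losses, uniform sampling is worst-case optimal up to a constant factor among polynomial-time selection methods, unless the polynomial hierarchy collapses. This remains true when a much smaller perfect coreset exists. Below the sampling threshold, the adversary raises the complexity by exactly one level, and communication can be exponential in the model dimension. Guarantees beyond stationarity must therefore use more structure than these assumptions provide. Our hard losses are purpose-built, and the complexity for standard architectures with all weights trainable remains open.

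## VI. Appendix: Proofs

### A. Proof of Lemma 1

We first treat one block of length $M_0$. Fix $v\in\{\pm1\}^{M_0}$. For a uniformly random $h\in\{\pm1\}^{M_0}$, put

$$
\omega(h)=\prod_k(1+2\tau v_kh_k)>0,\qquad Y_k(h)=\omega(h)(v_kh_k-\tau).
$$

Then $\mathbb E\,\omega=1$, $\mathbb E[\omega\,v_kh_k]=2\tau$ and $\mathbb E\,\omega^2=A:=(1+4\tau^2)^{M_0}$. Hence $\mathbb EY_k=\tau$ and $\mathbb EY_k^2\le4A$.

Draw a batch of $J=\lceil8M_0A/\tau^2\rceil$ independent vectors $h^1,\dots,h^J$. By Chebyshev's inequality and a union bound, with probability at least $1/2$ we have $\sum_jY_k(h^j)>0$ for all $k$. In that event, the convex combination

$$
x=\sum_j\omega(h^j)h^j\Big/\sum_j\omega(h^j)
$$

satisfies $v_kx_k>\tau$ for all $k$.

Now draw $M_0+1$ independent batches. For a given $v$, all of them fail with probability at most $2^{-M_0-1}$. Some outcome therefore works for every $v$. Let $\mathcal H_0$ be the union of its batches. Given $z\in\mathbb R^{M_0}$, take $v=\operatorname{sign}(z)$, with arbitrary signs at zeros. Then $\langle z,x\rangle\ge\tau\|z\|_1$, so some member of $\mathcal H_0$ does at least as well.

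Since $\log_2A\le5.8\,\tau^2M_0$, we have $\lceil\log_2|\mathcal H_0|\rceil\le7\tau^2M_0$ for all large $M_0$. Fix such a power of two. The family $\mathcal H_0$ has constant size and can be hard-wired. Take $\mathcal H=\mathcal H_0^{M/M_0}$ and add the inequalities over the blocks. ∎

### B. Proof of Lemma 2

We use three standard facts.

- Irreducible polynomials over finite fields of characteristic two can be constructed in deterministic polynomial time [21].
- Roots of polynomials over such fields can be found in deterministic polynomial time [22].
- For $\theta\in(0,1)$ there is an explicit multiset in $\mathbb F_2^m$, of size at most $(2m/\theta)^2$, on which every nontrivial character has mean at most $\theta$ in absolute value [18].

*Encoding.* Let $t=n^r$ and $q=n^{r+2}$. Let $E\in\mathbb F_q[Y]$ be irreducible of degree $n$. View $a\in\{0,1\}^n$ as a polynomial of degree less than $n$, and put

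$$
a_{(j)}=a^{t^j}\bmod E,\qquad\Gamma(a,y)=\bigl(a_{(0)}(y),\dots,a_{(r-1)}(y)\bigr)\in\mathbb F_q^r .
$$

Identify the additive group $\mathbb F_q^r$ with $\mathbb F_2^m$, where $2^m=n^{r^2+2r}\ge M$. Let $\pi:\mathbb F_2^m\to[M]$ keep the first $\log_2M$ bits. Let $Z$ be the multiset above for $\theta=n^{-r-1}$, so that $|Z|\le n^{2r+3}$ for large $n$.

Define $\alpha^a$ as the law of $\pi(\Gamma(a,y)+z)$ for uniform $y\in\mathbb F_q$ and $z\in Z$. Its multiset has $q|Z|\le n^{3r+5}$ elements.

*The exceptional set.* Given $h$, let

$$
g(x)=h_{\pi(x)}-\bar h,\qquad\tilde g(x)=\frac1{|Z|}\sum_{z\in Z}g(x+z),\qquad T=\{x:\tilde g(x)<-4\varepsilon\}.
$$

The function $g$ has mean zero and mean square at most 1. By Parseval's identity, $\tilde g$ has mean square at most $\theta^2$. For large $n$ this gives

$$
|T|\le\frac{2^m\theta^2}{16\varepsilon^2}=\frac{n^{r^2-2}}{16\varepsilon^2}<t^r .
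$$

*The list.* There are $t^r$ monomials in $r$ variables with all individual degrees below $t$. Linear algebra therefore gives a nonzero polynomial $Q$ over $\mathbb F_q$, spanned by these monomials, that vanishes on $T$. Put

$$
Q^*(X)=Q\bigl(X,X^t,\dots,X^{t^{r-1}}\bigr).
$$

Distinct monomials receive distinct exponents, so $Q^*$ is nonzero and has degree less than $t^r=n^{r^2}$. Let $\Lambda(h)$ consist of the strings $a$ that are roots of $Q^*$ in the field $\mathbb F_q[Y]/(E)$. Since $r$ is fixed, every step takes time polynomial in $n$.

*Correctness.* The polynomial $Q(a_{(0)}(Y),\dots,a_{(r-1)}(Y))$ has degree less than $rtn$. If $\Gamma(a,y)\in T$ for at least $rtn$ values of $y$, this polynomial vanishes identically. Reducing it modulo $E$ then gives $Q^*(a)=0$.

Thus, for $a\notin\Lambda(h)$, the fraction of $y$ with $\Gamma(a,y)\in T$ is below $rtn/q=r/n$. Since $\tilde g\ge-2$ everywhere,

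$$
\langle\alpha^a,h\rangle-\bar h=\mathbb E_y\,\tilde g(\Gamma(a,y))\ge-4\varepsilon-2r/n\ge-8\varepsilon
$$

for large $n$. ∎

### C. Proof of Lemma 3

Let $w_\sigma\in\{\pm1/\sqrt d\}^d\subset W$ be the codeword of $\sigma$, and set

$$
\psi_\sigma(w)=\bigl(1-\|w-w_\sigma\|^2/\rho^2\bigr)_+^2 .
$$

Each coordinate of $w$ with the wrong sign contributes at least $1/d$ to $\|w-w_\sigma\|^2$. In the cell of $\sigma$, the sign vector of $w$ therefore has at most $\rho^2d$ errors and decodes to $\sigma$. So the cells are disjoint, and the cell containing $w$ can be found in polynomial time.

For $c>0$ and $p\in[-c,c]^n$, let $e(p)$ be the sign pattern of $p$ and let $\chi(p)=\prod_j(p_j/c)^2$. Define

$$
\ell_{i,k}(w,p)=1-\sum_\sigma\psi_\sigma(w)\bigl(1-\chi(p)\,v_{i,k}(\sigma,e(p))\bigr).
$$

For $c=0$, use the same formula with $\chi=1$.

The function $\chi$ vanishes wherever $e(p)$ changes, so for $c>0$ the loss is $(2n/c)$-Lipschitz in $p$. Also $0\le\chi\le1$, and $\chi=1$ at every corner of the box. Maximizing over $p$ gives (2). Finally, $\|\nabla\psi_\sigma\|\le2/\rho$ and $\nabla\psi_\sigma$ is $8/\rho^2$-Lipschitz. The cells are disjoint, so the losses inherit both bounds. ∎

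We record how (2) is used. Put $\bar v_\alpha(\sigma)=\frac1N\sum_{i,k}\alpha_{i,k}\bar v_{i,k}(\sigma)$. The minimum of $R_\alpha$ on the cell of $\sigma$ is $\bar v_\alpha(\sigma)$, and $R_\alpha=1$ outside the cells.

### D. Proof of Theorem 1

Let each worker make $K$ draws. The $NK$ draws are independent, and $\mathbb ER_\alpha(w)=R(w)$ for each $w$. The robust losses are $G$-Lipschitz, so the class indexed by $w\in W$ has uniform covering number at most $(1+2G/\gamma)^d$ at scale $\gamma$. Symmetrization and Dudley's inequality [23] give

$$
\mathbb E\sup_w|R_\alpha(w)-R(w)|\le C'\sqrt{d/(NK)}
$$

for an absolute constant $C'$. By Markov's inequality, the supremum is at most $\varepsilon/2$ with probability at least $0.9$ once $C$ is large enough. In that event $\alpha$ is an $\varepsilon$-coreset. ∎

### E. Proof of Theorem 2

*Membership.* For a tuple $\mathbf p$ containing one perturbation per sample, put

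$$
F(\alpha,w,\mathbf p)=\frac1N\sum_{i,k}\alpha_{i,k}\,\ell_{i,k}(w,p_{i,k}).
$$

Choose feasible grids of polynomial bit length on which rounding and evaluation together change $F$ by at most $\varepsilon/8$. Weights are rounded without enlarging their support. Consider the following sentence over these grids, with $\alpha$ of size at most $d^\eta$:

$$
\exists\alpha,w\ \ \forall w',\mathbf p\ \ \exists\mathbf p':\quad F(\xi,w,\mathbf p)\le F(\xi,w',\mathbf p')+\varepsilon/2\quad\text{for both }\xi\in\{\alpha,u\}.
$$

In a YES instance, round a perfect coreset and one of its trained models, and let $\mathbf p'$ round the per-sample maximizers at $w'$. This makes the sentence true. Conversely, if the sentence is true, then $w$ is within $3\varepsilon/4$ of optimal for both $R_\alpha$ and $R$, so $\alpha$ is not useless.

The problem is therefore in $\Sigma_3^p$. For $c=0$ the perturbations disappear, and it is in $\Sigma_2^p$.

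*Tilted losses.* For $h\in\mathcal H$, define

$$
\beta_k(h)=\frac12+2\varepsilon+\frac{h_k-\bar h}{8}\in[1/4,1],\qquad\text{so that}\qquad\langle u,\beta(h)\rangle=\frac12+2\varepsilon. \tag{3}
$$

Applying Lemma 1 to $z=u-\bar\alpha$ and using $\tau/8=4\varepsilon$, we obtain

$$
\|\bar\alpha-u\|_1\ge1\quad\Longrightarrow\quad\min_{h\in\mathcal H}\langle\bar\alpha,\beta(h)\rangle\le\frac12-2\varepsilon. \tag{4}
$$

The hypothesis of (4) holds whenever $\alpha$ has size at most $M/2$.

*The reduction.* Deciding $\exists a\,\forall b\,\exists e\ \Phi(a,b,e)$ for a Boolean formula $\Phi$ is $\Sigma_3^p$-complete. If $\Phi$ does not depend on $e$, it is $\Sigma_2^p$-complete [24]. We use the first problem for $c>0$ and the second for $c=0$.

Fix $r$ with $(3r+6)/r^2\le\eta$. Pad the three blocks of variables to a common length $n$ that is a sufficiently large power of two. Set

$$
M=n^{r^2+2},\qquad s=\lfloor8\tau^2M\rfloor,\qquad d=C_0s .
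$$

For large $n$, the number $M$ is a multiple of $M_0$ and $s\ge1+7\tau^2M+n^{r^2+1}$. A string $\sigma\in\{0,1\}^s$ thus has room for a flag, the index of some $h\in\mathcal H$, and strings $b_1,\dots,b_{n^{r^2}}\in\{0,1\}^n$. Unused bits are ignored, and invalid indices denote a fixed member of $\mathcal H$. Call $\sigma$ and its cell *good* if the flag is 0, and *bad* otherwise.

Write $\Lambda(h)=(a_1,a_2,\dots)$. Give every worker the table

$$
v_k(\sigma,e)=\begin{cases}1/2&\text{if $\sigma$ is good},\\ 1&\text{if $\sigma$ is bad and $\Phi(a_j,b_j,e)=1$ for some $j\le|\Lambda(h)|$},\\ \beta_k(h)&\text{otherwise.}\end{cases}
$$

By Lemmas 1 and 2, this table is computable in polynomial time. Apply Lemma 3 to it.

On good cells all samples have the same robust loss, so $R_\alpha=R$ there, with minimum $1/2$. By (3), $R\ge1/2+2\varepsilon$ everywhere else. Hence $\min R=1/2$.

*True sentences.* Let $a^*$ satisfy $\forall b\,\exists e\ \Phi(a^*,b,e)$, and let every worker use the weights $\alpha^{a^*}$. Since $d\ge n^{r^2}$, the size is at most

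$$
Nn^{3r+5}\le n^{3r+6}\le d^\eta .
$$

Consider a bad $\sigma$. If $a^*=a_j$ for some $j$, then some $e$ satisfies $\Phi(a_j,b_j,e)$, so $\bar v_\alpha(\sigma)=1$. If $a^*\notin\Lambda(h)$, Lemma 2 gives

$$
\bar v_\alpha(\sigma)\ge\langle\alpha^{a^*},\beta(h)\rangle\ge\frac12+\varepsilon .
$$

Every minimizer of $R_\alpha$ therefore lies in a good cell and has $R=1/2$. The coreset is perfect.

*False sentences.* Now every $a$ has a string $b(a)$ with $\Phi(a,b(a),e)=0$ for all $e$. Let $\alpha$ satisfy $\|\bar\alpha-u\|_1\ge1$. Choose $h$ from (4) and set $b_j=b(a_j)$ for each listed $a_j$. The resulting bad string has $\bar v_k(\sigma)=\beta_k(h)$ for all $k$. Consequently,

$$
\min R_\alpha\le\frac12-2\varepsilon. \tag{5}
$$

Every $w$ within $\varepsilon$ of this minimum has $R_\alpha(w)<1/2$. It therefore lies in a bad cell, where $R(w)\ge1/2+2\varepsilon$. So $\alpha$ is useless.

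Finally, $d\le2^{13}C_0\varepsilon^2M$ gives $\kappa d/\varepsilon^2\le M/2$. All weights of size at most $\kappa d/\varepsilon^2$ are thus useless. ∎

### F. Proof of Corollary 1

In each case we decide the quantified sentence in polynomial time with the given oracle. For $c>0$ this yields $\Sigma_3^p=\mathrm P^{\Sigma_2^p}$, and for $c=0$ it yields $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$. Either equality collapses the hierarchy. Part (a) is immediate from Theorem 2.

For (b), run the algorithm on the instance above, within its time bound. Reject unless it returns valid weights $\alpha$ of size at most $\kappa d/\varepsilon^2$. If the sentence is true, $\alpha$ is an $\varepsilon$-coreset, so its minimizers lie in good cells and $\min R_\alpha=1/2$. If the sentence is false, (5) holds. For each $\sigma$, one $e$ maximizes all entries $v_k(\sigma,e)$ simultaneously. The query

$$
\exists\sigma\ \forall e:\quad\sum_k\bar\alpha_k\,v_k(\sigma,e)<1/2
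$$

therefore separates the two cases. It is a $\Sigma_2^p$ query, and an NP query when $c=0$.

For (c), use the same instance with $K=n^{3r+5}$, $\lambda=M$ and $\delta=\varepsilon/(2M)$. For large $n$ we have $NK\le M/4$. Divide (1) by $M$ and first ignore the noise. The objective becomes

$$
R(w)-S(\alpha),\qquad S(\alpha)=\frac1N\sum_i\mathrm{top}_K(\alpha_i)\le1 .
$$

For a true sentence, its minimum is $-1/2$. For a false sentence, there are two cases.

- If $S(\alpha)\ge3/4$, then $\bar\alpha$ puts mass at least $3/4$ on at most $M/4$ indices. Hence $\|\bar\alpha-u\|_1\ge1$, and every trained model has $R(w)\ge1/2+2\varepsilon$.
- If $S(\alpha)<3/4$, the objective exceeds $-1/4$.

In both cases the objective is at least $-1/2+2\varepsilon$. The noise changes it by at most $\mathbb E\|z_i\|_1\le M\delta=\varepsilon/2$. The optimal values of (1) for true and false sentences are therefore separated by at least $\varepsilon M$. ∎

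### G. Proof of Theorem 3

We use the lower bound for unique disjointness [25]. Two parties hold subsets of a universe $U$ with at most one common element. Any public-coin protocol that decides whether the subsets intersect, with error at most $1/3$, needs $\Omega(|U|)$ bits. The master has no input, so one worker can simulate it.

Let $M$ be the smallest multiple of $M_0$ with $M\ge2\kappa d/\varepsilon^2$. Let $B=\lfloor d/(10C_0)\rfloor$ and $U=[M]\times\{0,1\}^B$. Worker $i$ holds $X_i\subset U$.

A string $\sigma$ consists of a flag, the index of some $h\in\mathcal H$, and an element $(k,b)\in U$. Its length is at most

$$
\frac{7d}{8C_0}+\frac d{10C_0}+O_\varepsilon(\log d)\le\frac d{C_0}
$$

for large $d$. Worker $i$ applies Lemma 3 to the table

$$
v_{i,j}(\sigma)=\begin{cases}1/2&\text{if $\sigma$ is good},\\ 1&\text{if $\sigma$ is bad, and $(k,b)\notin X_i$ or $j=k$},\\ \beta_j(h)&\text{otherwise.}\end{cases}
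$$

This needs no communication. As before, $\min R=1/2$, and $R\ge1/2+2\varepsilon$ outside the good cells.

Suppose $X_1\cap X_2=\{(k^*,b^*)\}$, and let both workers select only sample $k^*$. A bad string that names $(k^*,b^*)$ has value 1. Any other bad string has value 1 for at least one worker and at least $1/4$ for the other, so its average value is at least $5/8$. This coreset is therefore perfect, and the guarantee of the protocol applies.

Now let $\alpha$ have size at most $M/2$, and suppose $\bar\alpha_{k^*}\le\varepsilon$. With $h$ from (4), the bad string $(h,k^*,b^*)$ has value at most

$$
\langle\bar\alpha,\beta(h)\rangle+\bar\alpha_{k^*}\le\frac12-\varepsilon .
$$

All minimizers of $R_\alpha$ then lie in bad cells, so $\alpha$ is not an $\varepsilon$-coreset. Hence, whenever the protocol succeeds, some worker has $\alpha_{i,k^*}>\varepsilon$.

To solve unique disjointness, run the protocol and stop it at its communication bound. Each worker has at most $1/\varepsilon$ indices $k$ with $\alpha_{i,k}>\varepsilon$. It sends these indices together with the corresponding rows of $X_i$, at a cost of $O(2^B/\varepsilon)$ bits. The workers report an intersection only if they see one. They never err on disjoint inputs, and they succeed with probability at least $2/3$ on intersecting inputs.

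The total cost must be $\Omega(M2^B)$. Since $M$ grows with $d$, the additional messages are negligible. The protocol itself therefore uses $\Omega(M2^B)=2^{\Omega(d)}$ bits. ∎

### H. Proof of Theorem 4

*Membership.* With an NP oracle, binary search evaluates every $\bar\ell_{i,k}$ to any requested number of bits in polynomial time. A Lipschitz convex function on a ball can be minimized in polynomial time from such evaluations [26]. Let $w^*$ be the unique minimizer of $R$. For a tolerance $\gamma$ chosen below, compute $\hat w\in W$ with $\|\hat w-w^*\|\le\gamma$, and compute every $\bar\ell_{i,k}(\hat w)$ within $\gamma$.

Next, ask whether there are weights $\alpha$ meeting the budgets and perturbation tuples $\mathbf p^0,\dots,\mathbf p^d$ such that

$$
\min_{w\in W}\ \max_{0\le j\le d}F(\alpha,w,\mathbf p^j)\ge R_\alpha(\hat w)-(G+6)\gamma. \tag{6}
$$

The variables range over grids on which rounding changes each side by at most $\gamma$, and each side is evaluated within $\gamma$. The left side is a convex minimization that needs no oracle. The right side uses the stored values. So this is an NP query.

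Suppose $\alpha$ is perfect. Then $w^*$ minimizes $R_\alpha$, so $R_\alpha(\hat w)\le\min R_\alpha+G\gamma$. The compact convex sets

$$
\{w\in W:F(\alpha,w,\mathbf p)\le\min R_\alpha-\gamma\}
$$

have empty intersection over all $\mathbf p$. By Helly's theorem, some $d+1$ of them already have empty intersection. The corresponding tuples satisfy (6) with slack at least $5\gamma$, so the query accepts.

Conversely, the left side of (6) is at most $\min R_\alpha$. Acceptance therefore gives $R_\alpha(\hat w)\le\min R_\alpha+(G+8)\gamma$. By strong convexity, the minimizer of $R_\alpha$ lies within $\gamma+\sqrt{2(G+8)\gamma/\mu}$ of $w^*$. Choose $\gamma$, of polynomial bit length, so that this distance is at most $\varepsilon/G$. Then $\alpha$ is an $\varepsilon$-coreset.

*Hardness.* Take an instance $s_1,\dots,s_N$ of the NP-complete Partition problem, and let $S=\max_is_i$. Set $d=1$ and $c=0$. Worker $i$ has the two samples $x=\pm s_i/S$, the loss $(w-x)^2/4$, and budget 1.

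Then $R(w)-\min R=w^2/4$, and the trained model is $\sum_i\pm s_i/(NS)$. Its excess loss is zero if the chosen signs form a partition, and at least $1/(4N^2S^2)$ otherwise. Taking $\varepsilon=1/(8N^2S^2)$ completes the reduction. ∎
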